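\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\te}{\theta}
\newcommand{\eps}{\epsilon}
\newcommand{\ust}{^{\star}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{The Price of Reward Bias in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case regret of Reward Biased Maximum Likelihood Estimation (RBMLE) in constrained MDPs. With Slater gap $\eta$, the best nondecreasing bias schedule has regret of order $\min\{T^{2/3},\sqrt{T/\eta}\}$, up to logarithmic factors. A rule that repeatedly halves the bias in response to the data attains $\tilde O(\sqrt T)$, even when $\eta=0$. This improvement requires errors in different episodes to cancel. If cancellation is not allowed, every tuning of the bias has regret $\Omega(T^{2/3})$, including one that knows the true model, whereas confidence sets give $\tilde O(\sqrt T)$.
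\end{abstract}

\section{Introduction}\label{sec:intro}

An agent controls a Markov chain on a finite set $X$ with actions from a finite set $U$. Playing $u$ at $x$ earns a known reward $r(x,u)$, incurs a known cost $c(x,u)$, and leads to $y$ with an unknown probability $p(x,y,u)$. Write $\bar r(\te,\pi)$ and $\bar c(\te,\pi)$ for the long-run average reward and cost of a stationary randomized policy $\pi\in\Pi_S$ under a kernel $\te$. The agent competes with the value of the constrained MDP (CMDP)
\[
R\ust:=\max\{\bar r(p,\pi):\pi\in\Pi_S,\ \bar c(p,\pi)\le c_{ub}\}.
\]
Singh~\cite{singh21} adapted the RBMLE principle of Kumar and Becker~\cite{kb} to this problem. Among the pairs $(\te,\pi)$ that meet the budget, the agent maximizes the log-likelihood of $\te$ plus $\alpha\,\bar r(\te,\pi)$. The guarantees stated in~\cite{singh21}, like those for unconstrained MDPs in~\cite{mete}, concern a finite policy class and depend on the gaps within it.

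Without a constraint, a reward bias can replace a confidence set. A single weight $\alpha\approx\sqrt T$, fixed in advance, gives $\tilde O(\sqrt T)$ worst-case regret in great generality~\cite{mex}; see also~\cite{zhang}. We ask whether this remains true under a constraint. The answer has three parts.

\begin{enumerate}[(i)]
\item \emph{Weights fixed in advance lose a power of $T$.} The best nondecreasing schedule has regret $\tilde\Theta(\min\{T^{2/3},\sqrt{T/\eta}\})$, where $\eta$ is the Slater gap (Theorems~\ref{th:const} and~\ref{th:mono}). The $T^{2/3}$ bound persists if the constraint is replaced by any adaptively chosen cost penalty. At $\eta=0$ we find the trade-off for arbitrary schedules: reward regret $T/A$ comes with cost regret $\sqrt{AT}$ (Theorem~\ref{th:frontier}).
\item \emph{Adaptive weights recover $\sqrt T$.} It suffices to start with a large weight and to halve it whenever the selected models have given up too much likelihood (Theorem~\ref{th:halve}). Strict feasibility is not needed.
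\item \emph{No weights recover $\sqrt T$ without cancellation.} If a surplus in one episode may not offset a deficit in another, the regret is $\Omega(T^{2/3})$ for every choice of weights (Theorem~\ref{th:strong}).
\end{enumerate}
All the lower bounds use one family of CMDPs with three states and three actions.

Other methods attain $\tilde O(\sqrt T)$ regret in average-reward CMDPs~\cite{chen,yu}. In the episodic setting, confidence sets do so without strict feasibility or cancellation~\cite{efroni}. We know of no earlier worst-case bound, upper or lower, for reward-biased learning under constraints. The analysis of a constant weight follows the decoupling argument of~\cite{zhang,mex}. Kolter and Ng~\cite{kolter} showed that an exploration bonus of order $1/n$ can abandon the best action, and Corollary~\ref{cor:trap} is a statement of that kind. The difference between penalizing and constraining the estimation error also appears, for a complexity measure, in~\cite{foster}.

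\section{System Model}

We take $|X|\ge2$, let $r$, $c$ and $c_{ub}$ have values in $[0,1]$, and put $D:=|X||U|$. The horizon $T\ge4$ is known, and for convenience it is a perfect square.

\begin{definition}[Mixing Time]
$T_p$ is the supremum, over $\pi\in\Pi_S$ and states $x\ne y$, of the expected time to reach $y$ from $x$ under $(p,\pi)$.
\end{definition}

\begin{definition}[Slater Gap]
$\eta:=c_{ub}-\min_{\pi\in\Pi_S}\bar c(p,\pi)$.
\end{definition}

\begin{assumption}
We have $T_p<\infty$ and $\eta\ge0$. As in~\cite{singh21}, the agent knows the set $\Theta$ of all kernels that vanish wherever $p$ does.
\end{assumption}

A pair $(\te,\pi)$ with $\te$ on the boundary of $\Theta$ may have several stationary laws. We regard the choice of one as part of the pair. The set of pairs is then compact, and $\bar r,\bar c$ are continuous on it.

\medskip\noindent\textbf{Learning Regrets.} Following~\cite{sgs}, the reward and cost regrets are
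\[
\cR_r(t):=tR\ust-\sum_{j=1}^t r(x(j),u(j)),\qquad
\cR_c(t):=\sum_{j=1}^t c(x(j),u(j))-t\,c_{ub}.
\]
We summarize them by
\[
\Reg(T):=\max_{t\le T}\ \max\{\bE\cR_r(t),\bE\cR_c(t)\}.
\]
For an agent that uses $\pi_k$ throughout an episode $\cE_k$, the \emph{strong} regrets~\cite{efroni,muller} are
\[
\cR_r^+:=\sum_k|\cE_k|\big(R\ust-\bar r(p,\pi_k)\big)^+,\qquad
\cR_c^+:=\sum_k|\cE_k|\big(\bar c(p,\pi_k)-c_{ub}\big)^+ .
\]
The notation $\tilde O$ hides polynomials in $|X|,|U|,T_p$ and $\log T$; we do not optimize these. The constants in $O$ and $\Omega$ are absolute.

\section{The RBMLE Algorithm and Its Weights}

The horizon is divided in advance into episodes $\cE_1,\cE_2,\dots$. Our upper bounds use $\sqrt T$ episodes of length $\ell:=\sqrt T$. Our lower bounds allow any lengths up to $\sqrt T$. We avoid the lengths $2^k$ of~\cite{singh21}, under which one exploratory episode can occupy half of the horizon.

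Let $n_k(x,u)$ count the plays of $(x,u)$ before $\cE_k$, and let $\hat p_k(x,u)$ be the empirical law of the next state. The log-likelihood that $\te$ gives up, relative to the maximum, is
\[
L_k(\te):=\sum_{(x,u)}n_k(x,u)\,KL\big(\hat p_k(x,u),\te(x,u)\big).
\]

\noindent\textbf{The RBMLE algorithm.} Given a weight $\alpha_k>0$, choose
\begin{equation}\label{eq:rbmle}
(\te_k,\pi_k)\in\arg\max\big\{\alpha_k\bar r(\te,\pi)-L_k(\te):\ \te\in\Theta,\ \pi\in\Pi_S,\ \bar c(\te,\pi)\le c_{ub}\big\},
\end{equation}
and use $\pi_k$ during $\cE_k$. This is the optimization problem of~\cite{singh21}, with no discretization of the policy. We assume that it is solved exactly, and ties may be broken in any way. Put $V_k:=\bar r(\te_k,\pi_k)$. Comparison with $p$ and its optimal policy gives
\begin{equation}\label{eq:basic}
L_k(\te_k)\le L_k(p)+\alpha_k(V_k-R\ust).
\end{equation}

A schedule $(\alpha_k)$ is \emph{prescribed} if it is a function of $T,r,c,c_{ub},\Theta$ and $\eta$ only. The following schedule depends on the data.

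\medskip\noindent\textbf{The halving rule.} Let
\[
\beta:=D\big((|X|+2)\log(T+1)+\log D\big).
\]
Start with $\alpha_1=\beta\sqrt T$ and a counter equal to zero. After episode $k$, add $L_k(\te_k)$ to the counter. If the counter is now at least $2\beta\sqrt T$, halve the weight and reset the counter to zero. Otherwise keep the weight.

\medskip\noindent\textbf{Intuition.} RBMLE gives up at most $\alpha$ units of log-likelihood per unit of reward. An action that is better by $\Delta$, but has been unlucky, is reliably retried only if $\alpha\gtrsim1/\Delta$. This suggests a reward regret of $T/\alpha$. On the other hand, a lucrative action that overspends by $\zeta$ can be declared feasible after $n$ plays at a likelihood price of about $n\zeta^2$. It is therefore played about $\alpha/\zeta^2$ times, which for $\zeta=\sqrt{\alpha/T}$ gives a cost regret of $\sqrt{\alpha T}$. However, overspending of this kind earns extra reward. The halving rule uses that surplus to pay for exploring less afterwards.

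\section{Preliminary Results}

The first two lemmas are proved in Sections~\ref{sec:pf1} and~\ref{sec:pf2}.

\begin{lemma}\label{lem:lik}
The variable $Z:=\max_kL_k(p)$ satisfies $\bP(Z>\beta)\le1/T$ and $\bE Z\le\beta$.
\end{lemma}

The next lemma is a perturbation bound in terms of hitting times, in the spirit of~\cite{cho}. It needs no mixing assumption on $\te$.

\begin{lemma}\label{lem:pert}
Let $\mu$ be the stationary state-action law of $(p,\pi)$. For every kernel $\te$,
\[
|\bar r(\te,\pi)-\bar r(p,\pi)|\le2T_p\sum_{(x,u)}\mu(x,u)\,\|\te(x,u)-p(x,u)\|_1 .
\]
The same bound holds for $\bar c$.
\end{lemma}

Let $\eps_k\in[0,1]$ be the larger of $|\bar r(\te_k,\pi_k)-\bar r(p,\pi_k)|$ and $|\bar c(\te_k,\pi_k)-\bar c(p,\pi_k)|$. Define
\[
\Gamma:=16T_p^2D\log_2T,\qquad B:=16T_pD\sqrt T .
\]

\begin{lemma}\label{lem:dec}
Let the episodes have length $\ell=\sqrt T$. Suppose that $\te_k$, $\pi_k$ and $\chi_k\in\{0,1\}$ are determined at the start of $\cE_k$, by any rule. Then, for every $a>0$,
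\[
\bE\sum_k\ell\chi_k\eps_k\le\frac1a\,\bE\sum_k\ell\chi_k\big(L_k(\te_k)+L_k(p)\big)+a\Gamma+B .
\]
\end{lemma}

\begin{proof}
If $\ell<2T_p$, then $B\ge T$ and there is nothing to prove. Otherwise, let $v_k(x,u)$ count the plays of $(x,u)$ during $\cE_k$, and put $d_k(x,u):=\|\te_k(x,u)-p(x,u)\|_1\le2$. By Lemma~\ref{lem:pert} and Lemma~\ref{lem:mc}(iii), the left side is at most
\[
\bE\sum_k\chi_k\sum_{(x,u)}4T_p\,v_k(x,u)\,d_k(x,u).
\]
A pair is played at most $2\ell$ times in the episodes with $n_k(x,u)<\ell$. These terms contribute at most $B$ in total. In every other term $v_k\le\ell\le n_k$, so
\[
4T_pv_kd_k\le\frac{\ell n_kd_k^2}{4a}+\frac{16aT_p^2v_k^2}{\ell n_k}
\le\frac{\ell n_kd_k^2}{4a}+16aT_p^2\log_2\frac{n_k+v_k}{n_k}.
\]
Here we used $z\le\log_2(1+z)$ on $[0,1]$. The logarithms telescope and contribute at most $a\Gamma$. Finally, the triangle inequality and Pinsker's inequality give $\sum_{(x,u)}n_kd_k^2\le4(L_k(\te_k)+L_k(p))$.
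\end{proof}

\section{Regret Analysis}

In this section the episodes have length $\ell=\sqrt T$. By Lemma~\ref{lem:mc}(ii), for each $t\le T$,
\begin{equation}\label{eq:conv}
\begin{aligned}
\bE\cR_r(t)&\le\bE\sum_{k\le t/\ell}\ell\big(R\ust-\bar r(p,\pi_k)\big)+(T_p+1)\sqrt T,\\
\bE\cR_c(t)&\le\bE\sum_{k\le t/\ell}\ell\big(\bar c(p,\pi_k)-c_{ub}\big)+(T_p+1)\sqrt T .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:const}
RBMLE with a constant weight $\alpha$ satisfies
\[
\bE\cR_r^+\le\frac{2\beta T}{\alpha}+\alpha\Gamma+B,\qquad
\bE\cR_c^+\le2\sqrt{\Gamma T(\alpha+2\beta)}+B .
\]
If $\eta>0$, it also satisfies
\[
\bE\cR_c^+\le\frac{8\alpha\Gamma}{\eta}+4\sqrt{2\beta\Gamma T}+2B .
\]
For $\alpha=\max\{T^{1/3},\sqrt{\eta T}\}$, both expected strong regrets and $\Reg(T)$ are therefore $\tilde O(\min\{T^{2/3},\sqrt{T/\eta}\})$.
\end{theorem}

\begin{proof}
\emph{(i) Reward regret.} Let $\chi_k$ indicate that $\bar r(p,\pi_k)<R\ust$. By~\eqref{eq:basic},
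\[
\cR_r^+\le\sum_k\ell\chi_k\Big(\frac{L_k(p)-L_k(\te_k)}{\alpha}+\eps_k\Big).
\]
Apply Lemma~\ref{lem:dec} with $a=\alpha$. The terms $L_k(\te_k)$ cancel, and $\bE Z\le\beta$ gives the bound.

\emph{(ii) Cost regret.} Since $\bar c(\te_k,\pi_k)\le c_{ub}$, we have $\bE\cR_c^+\le M:=\bE\sum_k\ell\eps_k$. By~\eqref{eq:basic}, $L_k(\te_k)\le Z+\alpha$. Lemma~\ref{lem:dec} gives $M\le T(\alpha+2\beta)/a+a\Gamma+B$, and we minimize over $a$.

\emph{(iii) Cost regret when $\eta>0$.} Under $p$, mix the stationary state-action law of $\pi_k$ with that of a policy of minimal cost, giving the latter weight $\eps_k/(\eps_k+\eta)$. The mixture is the stationary law of a feasible policy. Hence $\bar r(p,\pi_k)\le R\ust+\eps_k/\eta$, and so $V_k-R\ust\le2\eps_k/\eta$. Now~\eqref{eq:basic} and Lemma~\ref{lem:dec} give
\[
M\le\frac{2\beta T+2\alpha M/\eta}{a}+a\Gamma+B .
\]
Take $a=4\alpha/\eta+\sqrt{2\beta T/\Gamma}$ and rearrange. The bound on $\Reg(T)$ follows from~\eqref{eq:conv}.
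\end{proof}

If the constraint is vacuous, only the first bound matters, and $\alpha=\sqrt T$ gives $\tilde O(\sqrt T)$. The halving rule attains this rate for every feasible CMDP, without knowing $\eta$ or $T_p$.

\begin{theorem}\label{th:halve}
RBMLE with the halving rule satisfies
\[
\Reg(T)\le2\sqrt{\beta\Gamma T(2\log_2T+9)}+2B=\tilde O(\sqrt T).
\]
\end{theorem}

\begin{proof}
Let $\chi_k$ indicate that $L_i(p)\le\beta$ for all $i\le k$, and call episode $k$ \emph{good} if $\chi_k=1$. The good episodes form an initial segment. By Lemma~\ref{lem:lik}, the others contribute at most $1$ to either expectation in~\eqref{eq:conv}. A \emph{phase} is a maximal run of good episodes with the same weight.

\emph{(i) Estimation error.} In a good episode $L_k(\te_k)\le\beta+\alpha_k$, by~\eqref{eq:basic}. In a phase with weight below $\beta$, the counter therefore stays below $2\beta\sqrt T$. It follows that there are at most $\log_2\sqrt T+2$ phases. The sum of $L_k(\te_k)$ over one phase is at most $2\beta\sqrt T+\beta+\alpha_1\le4\beta\sqrt T$. Thus
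\[
\sum_k\ell\chi_k\big(L_k(\te_k)+L_k(p)\big)\le\beta T(2\log_2T+9),
\]
and Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:err}
\bE\sum_k\ell\chi_k\eps_k\le2\sqrt{\beta\Gamma T(2\log_2T+9)}+B .
\end{equation}

\emph{(ii) Optimism on average.} Let $m$ be a good episode. The weights do not increase, so~\eqref{eq:basic} yields
\[
\sum_{k\le m}(R\ust-V_k)\le\frac{\beta\sqrt T}{\alpha_m}-\sum_{k\le m}\frac{L_k(\te_k)}{\alpha_k}.
\]
If $m$ is in the first phase, the right side is at most $1$. Otherwise the preceding phase had weight $2\alpha_m$, and it contributes at least $2\beta\sqrt T/(2\alpha_m)$ to the last sum. The right side is then at most $0$.

\emph{(iii) Conclusion.} We have $R\ust-\bar r(p,\pi_k)\le R\ust-V_k+\eps_k$ and $\bar c(p,\pi_k)-c_{ub}\le\eps_k$. By~\eqref{eq:conv}, $\Reg(T)$ exceeds the right side of~\eqref{eq:err} by at most $1+\sqrt T+(T_p+1)\sqrt T\le B$.
\end{proof}

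\begin{remark}\label{rem:conf}
For comparison, suppose that the agent maximizes $\bar r(\te,\pi)$ subject to $\bar c(\te,\pi)\le c_{ub}$ and $L_k(\te)\le\beta$, acting arbitrarily if no such pair exists. Then $V_k\ge R\ust$ in good episodes. Lemma~\ref{lem:dec} bounds both expected \emph{strong} regrets by $2\sqrt{2\beta\Gamma T}+B+1$. This is the analogue in our setting of the confidence-set guarantee of~\cite{efroni}.
\end{remark}

\section{Regret Lower Bounds}

Throughout this section, $T$ exceeds an absolute constant and the episodes have length at most $\sqrt T$. Some results cover the more general \emph{penalized} rule
\begin{equation}\label{eq:pen}
(\te_k,\pi_k)\in\arg\max_{\te\in\Theta,\ \pi\in\Pi_S}\big\{\alpha_k\bar r(\te,\pi)-\psi_k(\bar c(\te,\pi))-L_k(\te)\big\}.
\end{equation}
The function $\psi_k:[0,1]\to(-\infty,\infty]$ may depend on the history in any way, provided that the maximum is finite and attained. This includes~\eqref{eq:rbmle}, relaxed or tightened budgets, barriers, and adaptively updated Lagrange multipliers.

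\medskip\noindent\textbf{The family of CMDPs.} Let $X=\{0,1,2\}$, $U=\{1,2,3\}$, $x(1)=0$ and $c_{ub}=\frac12+\eta$. Under every action, state $2$ has reward $1$ and cost $\frac12$ and leads to state $1$. Under every action, state $1$ has reward $0$ and cost $1$ and leads to state $0$. Decisions matter only at state $0$, and a \emph{play} now means a play at that state. There are two unknown parameters, $q$ and $s$:
\[
\begin{array}{c|c|c|c|c|c}
u&\text{next state}&r(0,u)&c(0,u)&l_u&(\bar r,\bar c)\\ \hline
1&2&1/5&0&3&(2/5,\ 1/2)\\
2&2\text{ with probability }q,\text{ else }1&1/2&0&2+q&(f(q),\ 1/2)\\
3&2\text{ with probability }s,\text{ else }0&1/2&1/4&1+2s&(1/2,\ 1/2+g(s))
\end{array}
\]
Here $l_u$ is the mean return time to $0$ after playing $u$. The last column describes the policy that always plays $u$, with
\[
f(q):=\frac{1+2q}{4+2q},\qquad g(s):=\frac{2s-1}{4+8s}.
\]
So action $1$ is fully known, action $2$ has an unknown reward, and action $3$ has the highest reward and an unknown cost.

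The function $f$ is concave, with $f'\in[\frac16,\frac38]$ and $f'(\frac12)<\frac14$. Its values at $\frac14,\frac12,1$ are $\frac13,\frac25,\frac12$. The function $g$ is increasing, with $g'\ge\frac19$. Its values at $\frac12,\frac34,1$ are $0,\frac1{20},\frac1{12}$. The true parameters will satisfy $\frac14\le q<1$ and $\frac12\le s<1$. Hence $T_p\le9$, the Slater gap is $\eta$, and $\Theta$ is identified with $[0,1]^2$.

Under a parameter $(q',s')$, a policy $\pi$ spends a fraction $w_u\propto\pi(0,u)\,l_u$ of its time in cycles begun by $u$, where $l_u$ is computed at $(q',s')$. Every probability vector $w$ arises in this way, and
\[
\bar r=\tfrac25w_1+f(q')w_2+\tfrac12w_3,\qquad \bar c=\tfrac12+w_3\,g(s').
\]
The vectors $w$ and $\pi(0,\cdot)$ have the same support. Moreover $w_u\ge\pi(0,u)/3$ and $w_1\ge\pi(0,1)$.

Let $N_u(t)$ count the plays of $u$ up to time $t$, and put $\sigma_u(t):=l_u\bE N_u(t)$. A cycle lasts at most three steps, so $\sum_uN_u(t)\ge t/3$. Wald's identity gives $\sum_u\sigma_u(t)=t+O(1)$ and
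\begin{equation}\label{eq:wald}
\begin{aligned}
\bE\cR_r(t)&=\sigma_1(t)\big(R\ust-\tfrac25\big)+\sigma_2(t)\big(R\ust-f(q)\big)+\sigma_3(t)\big(R\ust-\tfrac12\big)+O(1),\\
\bE\cR_c(t)&=\sigma_3(t)\,g(s)-\eta t+O(1).
\end{aligned}
\end{equation}

Draw the outcomes of actions $2$ and $3$ in advance. For $u=2,3$, let $W_u(n)$ be the number of moves to state $2$ in the first $n$ plays of $u$, minus its mean. These are independent random walks. By Hoeffding's inequality, the event
\[
\cG:=\big\{|W_u(n)|\le\sqrt{n\log T}\ \text{ for all }n\le T\text{ and }u=2,3\big\}
\]
has probability at least $1-4/T$.

When discussing one episode we drop the index $k$. We write $n_2,n_3$ for the counts at its start, and $\hat q,\hat s$ for the empirical frequencies, which we set to $1$ before the first play. The selected maximizer is $(q',s',w)$, and its average reward is $V$. With $\kl$ the Bernoulli divergence, put
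\[
J:=n_2\,\kl(\hat q,q'),\qquad\Lambda:=n_3\,\kl(\hat s,\tfrac12).
\]
We use the bounds $2(y-z)^2\le\kl(y,z)\le(y-z)^2/(z(1-z))$. In particular,
\begin{equation}\label{eq:Lam}
\Lambda\le8T(s-\tfrac12)^2+8\log T\qquad\text{on }\cG.
\end{equation}

The next lemma underlies all the lower bounds. Its second part says that action $3$ limits the exploration of action $2$, however large the weight is.

\begin{lemma}\label{lem:struct}
Every maximizer of~\eqref{eq:pen} has the following properties.
\begin{enumerate}[(a)]
\item $\alpha(\frac12-V)+J\le\Lambda$.
\item If $w_2>0$, then $n_2(\frac12-\hat q)\le\min\{\alpha,10\Lambda\}/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part we compare with a pair that has the same average cost, so that $\psi$ cancels.

(a) Choose $s''$ between $\frac12$ and $s'$ with $g(s'')=w_3g(s')$. Compare with the pair that always plays action $3$ under $(\hat q,s'')$. This gives
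\[
\alpha(\tfrac12-V)+J\le n_3\big(\kl(\hat s,s'')-\kl(\hat s,s')\big).
\]
By convexity, $\kl(\hat s,s'')\le\kl(\hat s,\frac12)+\kl(\hat s,s')$.

(b) We may assume that $Y:=n_2(\frac12-\hat q)>0$. Put $z:=f(q')-\frac25\le\frac1{10}$. Compare with the pair obtained by moving the mass $w_2$ to action $1$ and replacing $q'$ by $\hat q$. This gives $J\le\alpha w_2z$. Hence $q'\ge\frac12>\hat q$. It follows that $J>0$, and therefore $q'>\frac12$.

Part (a) gives $\alpha w_2(\frac1{10}-z)\le\Lambda-J$. Consequently
\[
J(\tfrac1{10}-z)\le\alpha w_2z(\tfrac1{10}-z)\le z(\Lambda-J),
\]
that is, $J\le10\Lambda z$. Combining the two bounds on $J$,
\[
8(q'-\tfrac12)Y\le2n_2(q'-\hat q)^2\le J\le\min\{\alpha,10\Lambda\}\,z\le\min\{\alpha,10\Lambda\}\,\frac{q'-\frac12}{4}.\qedhere
\]
\end{proof}

Let $\rho>0$ be the absolute constant of Lemma~\ref{lem:walk}.

\begin{corollary}\label{cor:trap}
Let $A\ge T^{1/4}$ and $q=\frac12+\frac1{4A}$. There is an event $\cH$ with $\bP(\cH)\ge\rho$ on which the following holds. If $\min\{\alpha,10\Lambda\}\le16A$ in every episode begun by time $t$, then $N_2(t)\le2A^2$.
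\end{corollary}

\begin{proof}
Let $\cH$ be the event that $-W_2(n)>A$ for all $n\in[A^2,2A^2]$. On $\cH$, an episode that starts with $n_2$ in this interval has
\[
n_2(\tfrac12-\hat q)=-W_2(n_2)-\frac{n_2}{4A}>\frac A2 .
\]
By Lemma~\ref{lem:struct}(b), it does not play action $2$. An episode that starts with $n_2<A^2$ ends with $n_2<A^2+\sqrt T\le2A^2$.
\end{proof}

We next treat small and large weights separately. Put $t_0:=\lfloor T/2\rfloor$.

\begin{lemma}\label{lem:small}
Let $\eta\le(\log T)^{-2}$ and $T^{1/4}\le A\le\sqrt T/10$. Suppose that $\alpha_k\le A$ in every episode begun by time $t_0$. For $q=\frac12+\frac1{4A}$ and $s=\frac34$, rule~\eqref{eq:pen} has $\Reg(T)=\Omega(T/A)$.
\end{lemma}

\begin{proof}
Put $\Delta:=f(q)-\frac25\ge\frac1{24A}$. The vector $w=(0,1-20\eta,20\eta)$ is feasible, so $R\ust\ge f(q)+2\eta-20\eta\Delta$. Substituting into~\eqref{eq:wald},
\[
\bE\cR_r(t_0)+2\,\bE\cR_c(t_0)\ge\Delta\big(\sigma_1(t_0)+\sigma_3(t_0)-20\eta t_0\big)-O(1).
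\]
On $\cH$ we have $N_1(t_0)+N_3(t_0)\ge t_0/3-2A^2\ge T/10$. Hence $\sigma_1(t_0)+\sigma_3(t_0)\ge\rho T/10$, while $\eta t_0=o(T)$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $300\log T\le A\le T$. Suppose that, on every sample path, the episodes with $\alpha_k\ge A$ contain at least $T/100$ visits to state $0$. For $q=\frac14$ and $s=\frac12+\frac1{20}\sqrt{A/T}$, rule~\eqref{eq:pen} satisfies
\[
\bE\cR_r(T)=\Omega(T)\qquad\text{or}\qquad\bE\cR_c(T)+\eta T=\Omega(\sqrt{AT}).
\]
\end{lemma}

\begin{proof}
On $\cG$, the bound~\eqref{eq:Lam} gives $\Lambda\le A/20$. In an episode with $\alpha\ge A$, Lemma~\ref{lem:struct}(a) then gives $\pi(0,1)\le w_1\le10\Lambda/\alpha\le\frac12$. Summing the conditional probabilities of playing $2$ or $3$ over the visits to $0$, we obtain, at time $T$,
\[
\sigma_2+\sigma_3\ge\bP(\cG)\,\frac T{200}\ge\frac T{400}.
\]
Since $R\ust\ge\frac25$, we have $\bE\cR_r(T)\ge\sigma_2/15-\sigma_3/10-O(1)$ by~\eqref{eq:wald}. If $\sigma_3\le\sigma_2/3$, this is $\Omega(T)$. Otherwise $\sigma_3\ge T/1600$, and $\sigma_3g(s)=\Omega(\sqrt{AT})$.
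\end{proof}

We can now match Theorem~\ref{th:const}. The result covers all $\eta\le(\log T)^{-2}$; for larger $\eta$ the upper bound is already $\tilde O(\sqrt T)$.

\begin{theorem}\label{th:mono}
There is an absolute constant $\eta_0>0$ such that the following statements hold for every prescribed nondecreasing schedule.
\begin{enumerate}[(i)]
\item If $0\le\eta\le\eta_0T^{-1/3}$, then every penalized rule~\eqref{eq:pen} has $\Reg(T)=\Omega(T^{2/3})$ on some CMDP in the family.
\item If $\eta_0T^{-1/3}\le\eta\le(\log T)^{-2}$, then RBMLE~\eqref{eq:rbmle} has $\Reg(T)=\Omega(\sqrt{T/\eta})$ on some CMDP in the family.
\end{enumerate}
In both cases, all nonzero transition probabilities of that CMDP are at least $\frac14$.
\end{theorem}

\begin{proof}
Take $A=T^{1/3}$ in case (i) and $A=\sqrt{\eta T}$ in case (ii). If the weight in force at time $t_0$ is at most $A$, Lemma~\ref{lem:small} gives the claim. So assume that all weights in force from time $t_0$ onward exceed $A$. In case (i), Lemma~\ref{lem:large} gives the claim when $\eta_0$ is small enough.

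For case (ii), define $s_\eta$ by $g(s_\eta)=\eta$, so that $\frac12\le s_\eta\le\frac35$. Put
\[
\delta:=\min\{1/4000,\ \eta_0^{3/2}/2\},\qquad\zeta:=\delta/A,\qquad q:=\tfrac14,\qquad s:=s_\eta+\zeta .
\]
Then $T\zeta=\delta A/\eta=\delta\sqrt{T/\eta}\ge\delta\sqrt T\log T$, and $T\zeta^2=\delta^2/\eta\le\delta A/2$.

\emph{Step 1: after $t_0$ the agent nearly always plays action $3$.} Work on $\cG$, in an episode with $\alpha>A$. We have
\begin{align*}
n_3\,\kl(\hat s,s_\eta)&\le10(T\zeta^2+\log T)\le10\delta A,\\
n_3(\hat s-s_\eta)&\le T\zeta+\sqrt{T\log T}\le2\delta A/\eta .
\end{align*}
Let $d:=(s'-s_\eta)^+$. The pair that always plays action $3$ under $(\hat q,\min\{s',s_\eta\})$ is feasible. Comparison with it gives
\[
\alpha(\tfrac12-V)+J\le n_3\big(\kl(\hat s,\min\{s',s_\eta\})-\kl(\hat s,s')\big)\le10\delta A\min\{1,d/\eta\}.
\]
For the bound with $d/\eta$ we used that $\kl(\hat s,\cdot)$ is convex, with derivative at least $-5(\hat s-s_\eta)^+$ at $s_\eta$.

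If $d>0$, the constraint $w_3g(s')\le\eta$ and the bound $g(s')\ge\eta+d/9$ imply
\[
1-w_3\ge\frac d{9\eta+d}\ge\frac{\min\{1,d/\eta\}}{10}.
\]
Thus, whether or not $d>0$,
\begin{equation}\label{eq:pure}
\alpha(\tfrac12-V)+J\le A(1-w_3)/40 .
\end{equation}
Suppose that $w_3<1$. If $q'\le\frac12$, then $\frac12-V\ge(1-w_3)/10$, contrary to~\eqref{eq:pure}. So $q'>\frac12$, and the optimality of $w$ forces $w_1=0$. Moreover $n_2<A$. Indeed, $n_2\ge A$ would give $\hat q\le\frac38$ and $J\ge A/32$, again contrary to~\eqref{eq:pure}.

Therefore, on $\cG$ and after time $t_0$, action $1$ is never played and action $2$ is played at most $A+\sqrt T\le2\sqrt T$ times.

\emph{Step 2: the regret.} Since $g(s)\ge\eta+\zeta/9$, Step 1 and~\eqref{eq:wald} give
\[
\bE\cR_c(T)-\bE\cR_c(t_0)\ge T\zeta/18-O(\sqrt T)=\Omega(\sqrt{T/\eta}).
\]
So either $\bE\cR_c(T)=\Omega(\sqrt{T/\eta})$, and we are done, or $\eta t_0-\sigma_3(t_0)g(s)=\Omega(\sqrt{T/\eta})$. In the second case, mixing actions $1$ and $3$ shows that $R\ust\ge\frac25+\eta/(10g(s))$. As $f(q)<\frac25$ and $10g(s)<1$,
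\[
\bE\cR_r(t_0)\ge\frac{\eta t_0-\sigma_3(t_0)g(s)}{10g(s)}-O(1)=\Omega(\sqrt{T/\eta}).\qedhere
\]
\end{proof}

The halving rule uses decreasing weights, so one may ask whether a prescribed schedule that is not increasing could do as well. The next theorem rules this out. It also shows that the pair of bounds $\tilde O(T/\alpha)$ and $\tilde O(\sqrt{\alpha T})$ in Theorem~\ref{th:const} is the exact trade-off at $\eta=0$, up to logarithmic factors.

\begin{theorem}\label{th:frontier}
Let $\eta=0$, let $300\log T\le A\le\sqrt T$, and let every episode have length at least $3$. For every prescribed schedule there is a CMDP in the family on which RBMLE~\eqref{eq:rbmle} satisfies
\[
\bE\cR_r(T)=\Omega(T/A)\qquad\text{or}\qquad\bE\cR_c(T)=\Omega(\sqrt{AT}).
\]
In particular, $\Reg(T)=\Omega(T^{2/3})$ on some CMDP in the family.
\end{theorem}

\begin{proof}
Call an episode \emph{heavy} if $\alpha_k\ge A$. An episode of length $m\ge3$ visits state $0$ at least $\lfloor m/3\rfloor\ge m/5$ times. So Lemma~\ref{lem:large} applies if the heavy episodes have total length at least $T/20$.

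Otherwise take $q=1-1/A$ and $s=\frac12$, so that $R\ust=\frac12$. Let $N:=T/10$, and consider the event
\[
W_3(n)>\sqrt N\ \text{ for all }n\in[N,2N],\qquad\text{and}\qquad \frac1A-\frac{W_2(n)}{n}\le\frac2A\ \text{ for all }n\ge1 .
\]
The sequence $1/A-W_2(n)/n$ is a nonnegative reverse martingale with mean $1/A$. By Doob's maximal inequality, the second condition has probability at least $\frac12$. By independence and Lemma~\ref{lem:walk}, the event has probability at least $\rho/2$. On it, $1-\hat q\le2/A$ at all times.

On this event, consider an episode that is not heavy and starts with $n_3\in[N,2N]$. Then $\hat s>\frac12$ and $\Lambda\ge2W_3(n_3)^2/n_3>1$. A feasible pair with $w_3>0$ has $s'\le\frac12$, so its objective is less than $\alpha/2-1$. The pair that always plays action $2$ under $(\hat q,\hat s)$ has objective $\alpha f(\hat q)\ge\alpha/2-\frac34$. Hence the episode does not play action $3$.

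It follows by induction over the episodes that $N_3(T)\le N+\sqrt T+T/20\le2N$. Thus $N_1(T)+N_2(T)\ge2T/15$ on the event. The average rewards of actions $1$ and $2$ are both at most $R\ust-\frac1{6A}$, so~\eqref{eq:wald} gives $\bE\cR_r(T)=\Omega(T/A)$.
\end{proof}

We leave open the exact rate for non-monotone prescribed schedules when $\eta>0$, or when they are combined with a general penalty. Our last result places no restriction on the weights.

\begin{theorem}\label{th:strong}
Let $\eta=0$ and $q=s=\frac12+\frac14T^{-1/3}$. Let the weights $\alpha_k>0$ be chosen by any rule, which may be randomized and may use both the history and the true kernel $p$. Then RBMLE~\eqref{eq:rbmle} satisfies
\[
\bE\big[\cR_r^++\cR_c^+\big]=\Omega(T^{2/3}).
\]
\end{theorem}

\begin{proof}
Put $A:=T^{1/3}$. On $\cG$, the bound~\eqref{eq:Lam} gives $\Lambda\le A$ in every episode. By Corollary~\ref{cor:trap}, $N_2(T)\le2A^2$ on $\cG\cap\cH$, whatever the weights are. Hence
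\[
\bE[N_1(T)+N_3(T)]\ge(\rho-4/T)(T/3-2A^2)=\Omega(T).
\]

No selected policy uses both action $1$ and action $3$. Indeed, $w_3>0$ forces $g(s')\le0$. Moving mass from action $1$ to action $3$ would then preserve feasibility and raise the objective.

Under $p$, every policy that uses action $3$ is infeasible, so $R\ust=f(q)$. Let $\tilde w$ be the time fractions of $\pi_k$ under $p$. If $\pi_k$ avoids action $3$, its reward falls short of $R\ust$ by $\tilde w_1(f(q)-\frac25)\ge\tilde w_1/(24A)$. If it avoids action $1$, its cost exceeds $c_{ub}$ by $\tilde w_3g(s)\ge\tilde w_3/(36A)$. Since $\tilde w_u\ge\pi_k(0,u)/3$,
\[
\bE\big[\cR_r^++\cR_c^+\big]\ge\frac1{108A}\,\bE\sum_k|\cE_k|\big(\pi_k(0,1)+\pi_k(0,3)\big)\ge\frac{\bE[N_1(T)+N_3(T)]}{108A}.\qedhere
\]
\end{proof}

By Theorem~\ref{th:const}, the exponent $2/3$ in Theorem~\ref{th:strong} is exact. Problem~\eqref{eq:rbmle} is the Lagrangian relaxation of the problem in Remark~\ref{rem:conf}, with multiplier $1/\alpha_k$ on the likelihood constraint. The strong regrets of the two methods thus differ by a factor of $T^{1/6}$, up to logarithms, for every choice of multipliers.

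\section{Proof of Lemma~\ref{lem:lik}}\label{sec:pf1}

Draw the successive transitions from each pair $(x,u)$ in advance. Let $\hat p^{(n)}$ be the empirical law of the first $n$ of them. The method of types~\cite[Chapter 11]{cover} gives
\[
\bP\big(n\,KL(\hat p^{(n)},p(x,u))>z\big)\le(n+1)^{|X|}e^{-z}.
\]
A union bound over the pairs and over $n\le T$ yields $\bP(Z>Dz)\le D(T+1)^{|X|+1}e^{-z}$. The choice $z=\beta/D$ proves the first claim. Integrating the tail gives
\[
\bE Z/D\le\log D+(|X|+1)\log(T+1)+1\le\beta/D,
\]
which is the second.\qed

\section{Proof of Lemma~\ref{lem:pert}}\label{sec:pf2}

Let $\nu$ be the stationary state law that defines $\bar r(\te,\pi)$. Replace each row $\te(x,u)$ by $(1-\delta)\te(x,u)+\delta\nu$. Then $\nu$ is still stationary, and the chain has a single recurrent class. Letting $\delta\to0$ at the end, we may therefore assume that the Poisson equation of $(\te,\pi)$ has a solution $h$. Write that equation as
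\begin{equation}\label{eq:poisson}
h(x)=\sum_u\pi(x,u)\big[r(x,u)-\bar r(\te,\pi)+\phi(x,u)+p(x,u)\cdot h\big],
\end{equation}
where $\phi(x,u):=(\te(x,u)-p(x,u))\cdot h$.

Let $H:=\max h-\min h$, so that $|\phi(x,u)|\le\frac H2\|\te(x,u)-p(x,u)\|_1$. Let $e$ be the sum in the statement of the lemma. Averaging~\eqref{eq:poisson} against $\mu$ gives
\[
|\bar r(\te,\pi)-\bar r(p,\pi)|\le He/2 .
\]
To bound $H$, run the chain $(p,\pi)$ from a maximizer of $h$ until it reaches a fixed minimizer. Optional stopping in~\eqref{eq:poisson}, together with Lemma~\ref{lem:mc}(i), gives $H\le T_p+HT_pe$. If $T_pe\le\frac12$, then $H\le2T_p$ and the claim follows. If $T_pe>\frac12$, the claim is trivial, because both averages lie in $[0,1]$. The proof for $\bar c$ is identical.\qed

\section{Auxiliary Results}

The facts below are standard; we include short proofs.

\begin{lemma}\label{lem:mc}
Consider the chain $(p,\pi)$, with stationary state-action law $\mu$.
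\begin{enumerate}[(i)]
\item Let $\varphi\ge0$ be a function on $X\times U$. Starting from $x$, the expected sum of $\varphi$ before the chain reaches $y$ is at most $2T_p\,\mu(\varphi)$.
\item From any state, the expected reward over $m$ steps is within $T_p$ of $m\,\bar r(p,\pi)$. The same holds for the cost.
\item From any state, the expected number of plays of $(x,u)$ in $m$ steps is at least $(m-T_p)\mu(x,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\ne y$, the successive round trips $x\to y\to x$ are i.i.d., with mean length at most $2T_p$. By the renewal-reward theorem, the expected sum of $\varphi$ over a round trip is $\mu(\varphi)$ times that mean length.

(ii) Let $h$ solve the Poisson equation of $(p,\pi)$. Then $h(x)-h(y)$ is the expected sum of $r-\bar r(p,\pi)$ on the way from $x$ to $y$. So $h$ has span at most $T_p$, and the claim follows by telescoping.

(iii) The expected number of plays of $(x,u)$ in $j$ steps is largest when the chain starts at $x$. From $x$ it is therefore at least its stationary value $j\mu(x,u)$. Apply this at the first visit to $x$.
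\end{proof}

\begin{lemma}\label{lem:walk}
There are absolute constants $\rho>0$ and $N_0$ with the following property. Let $W$ be a centered Bernoulli random walk with parameter in $[\frac14,\frac34]$, and let $N\ge N_0$. Then
\[
\bP\big(W(n)>\sqrt N\ \text{ for all integers }n\in[N,2N]\big)\ge\rho .
\]
The same holds for $-W$.
\end{lemma}

\begin{proof}
By the Berry--Esseen theorem, $\bP(W(\lceil N\rceil)>2\sqrt N)$ is bounded below by a positive absolute constant. The next $\lfloor N\rfloor$ steps are independent of this event. By Kolmogorov's inequality, with probability at least $\frac34$ they never move the walk by as much as $\sqrt N$. The argument for $-W$ is the same.
\end{proof}

\end{document}
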